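# ABOUT THE GAP BETWEEN SLOPES AND SUBDIFFERENTIAL SLOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slope of a function never exceeds the distance from the origin to its Fréchet subdifferential. For lower semicontinuous functions on Asplund spaces, the two quantities have the same lower limits. We ask whether they must take the same finite value at some point. The answer depends only on the dimension of the space. In dimensions one and two, every proper lower semicontinuous function has such points, and they suffice for computing its strict slope. Every normed space of dimension at least three carries a continuous, densely subdifferentiable function without such points. If the slope is replaced by the lower rate of decrease on small balls, equality at a finite value is guaranteed only in dimension one.

*Mathematics Subject Classification*: 49J52, 49J53, 26B05.

*Key words and phrases*: Slope, Fréchet subdifferential, Stationarity, Regularity, Duality gap.

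## 1. INTRODUCTION

This paper compares primal and dual measures of the local decrease of a function at a single point.

In the classification of stationarity and regularity properties due to Kruger [10, 11], a function $f$ has three *basic* constants at a point $x$. Two are primal: the lower rate of decrease $|\theta f|(x)$ and the slope $|\nabla f|(x)$ of De Giorgi, Marino and Tosques [4]. The third is the subdifferential slope $|\partial f|(x)$, the distance from the origin to the Fréchet subdifferential. They satisfy $|\theta f|\le|\nabla f|\le|\partial f|$, and both inequalities can be strict at a given point.

Taking lower limits produces *strict* constants. These coincide for lower semicontinuous functions on Asplund spaces [11, Theorem 2]; see also [6, 7, 9]. Thus, near any point of subdifferentiability, there are points where the gap between the primal and dual constants is arbitrarily small. It is natural to ask whether the gap has to vanish somewhere. We have not found this question in the literature.

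A positive answer is known in several situations. There is no gap for convex functions (see [1]), at local minimizers, or at points of Fréchet differentiability. By the theorem of Preiss [15], this settles the case of Lipschitz functions on Asplund spaces, although it does not provide points whose slope is close to the strict one. For the same reasons, the known functions with pathological subdifferentials in [3, 8] are not counterexamples: they are differentiable or have local minimizers.

We answer the question for continuous and for lower semicontinuous functions on every normed space. The gap between $|\nabla f|$ and $|\partial f|$ must vanish at some point of subdifferentiability exactly when the dimension is at most two. For $|\theta f|$ and $|\partial f|$, this is so exactly when the dimension is one.

The proofs adapt several known ideas. The nested choice of points and subgradients in the plane is in the spirit of Preiss [15] and Lindenstrauss and Preiss [12]. Lemma 2 is a density argument of the kind used for tangent measures [14]. In the counterexamples, successive derivatives are kept close to suitably chosen hyperplanes. This device comes from the games of Malý and Zelený [13] and Deville and Matheron [5]. There the hyperplanes force the derivatives to converge, while here they are used to prevent convergence.

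Section 2 contains the definitions and main statements. Section 3 proves the positive results, and Section 4 constructs the counterexamples. Section 5 gives consequences for strict slopes, Lipschitz functions and multifunctions.

Throughout, $X\ne\{0\}$ is a real normed space, $B_r(x)$ is a closed ball, and $[t]_+=\max(t,0)$. Functions take values in $\mathbb R\cup\{+\infty\}$. For $q\in X^*\setminus\{0\}$, put
$$J(q)=\{h\in X\mid \|h\|=1,\ \langle q,h\rangle=\|q\|\}.$$
This set is nonempty if $\dim X<\infty$. The union of the sets $\partial f(x)$ over $x\in O$ is denoted by $\partial f(O)$.

## 2. PRIMAL AND DUAL CONSTANTS

### 2.1. Constants

Let $f$ be finite at $x$. Its Fréchet subdifferential $\partial f(x)$ consists of all $p\in X^*$ such that $f(x+h)\ge f(x)+\langle p,h\rangle-o(\|h\|)$. Following [11], put
$$|\theta f|_\rho(x)=f(x)-\inf_{B_\rho(x)}f,\qquad |\partial f|(x)=\inf\{\|p\|\mid p\in\partial f(x)\},$$
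$$|\theta f|(x)=\liminf_{\rho\downarrow0}\frac{|\theta f|_\rho(x)}{\rho},\qquad
|\nabla f|(x)=\limsup_{y\to x}\frac{[f(x)-f(y)]_+}{\|y-x\|}=\limsup_{\rho\downarrow0}\frac{|\theta f|_\rho(x)}{\rho},$$
where $\inf\emptyset=+\infty$. The definitions give
$$|\theta f|(x)\le|\nabla f|(x)\le|\partial f|(x).\tag{1}$$

We consider two "no gap" properties of the point $x$.

**(NG1)** $\ |\theta f|(x)=|\partial f|(x)<\infty$.

**(NG2)** $\ |\nabla f|(x)=|\partial f|(x)<\infty$.

By (1), (NG1) implies (NG2). Finiteness means that $\partial f(x)\neq\emptyset$; the equality $\infty=\infty$ is not counted.

### 2.2. Main results

**Theorem 1.** *Let $X\neq\{0\}$ be a normed space.*

(i) *Every continuous function $f:X\to\mathbb R$ has a point satisfying* (NG2) *if and only if $\dim X\le2$.*

(ii) *Every continuous function $f:X\to\mathbb R$ has a point satisfying* (NG1) *if and only if $\dim X=1$.*

*Both assertions remain true for the class of proper lower semicontinuous functions.*

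In finite dimensions, a proper lower semicontinuous function is subdifferentiable on a dense subset of its domain. Theorem 1 therefore follows from the next two statements.

**Theorem 2.** *Let $\dim X\le2$, $f$ be lower semicontinuous, $\bar p\in\partial f(\bar x)$, and $\delta>0$. Then there is a point $x$ with $\|x-\bar x\|<\delta$, $|f(x)-f(\bar x)|<\delta$, and*
$$|\nabla f|(x)=|\partial f|(x)<\|\bar p\|+\delta.$$
*If $\dim X=1$, then $x$ can be chosen to satisfy* (NG1) *as well.*

**Theorem 3.** *Let $\dim X\ge2$. There is a continuous function $f:X\to\mathbb R$, subdifferentiable on a dense set, such that $|\partial f|\ge1$ everywhere and the following assertions hold at every point $x$ with $\partial f(x)\ne\emptyset$:*

(i) $|\theta f|(x)<|\partial f|(x)$;

(ii) *if $\dim X\ge3$, then $|\nabla f|(x)<|\partial f|(x)$.*

## 3. DIMENSIONS ONE AND TWO

### 3.1. Lipschitz minorants

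The first lemma collects properties of a local Pasch–Hausdorff envelope (cf. [16, Example 9.11]).

**Lemma 1.** *Let $\dim X<\infty$, $f$ be lower semicontinuous on an open set $O$, $x\in O$, $p\in\partial f(x)$, $c\in X^*$, and $\|p-c\|<L$. There are an open ball $O'\subset O$ centred at $x$ and a function $g:O'\to\mathbb R$ such that*

(i) *$g\le f$, $g(x)=f(x)$, $p\in\partial g(x)$, and $g-c$ is $L$-Lipschitz;*

(ii) $\partial g(O')\subset\partial f(O)$;

(iii) *if $z\in O'$ and $|\nabla(g-c)|(z)<L$, then $g(z)=f(z)$, $\partial g(z)\subset\partial f(z)$, and $|\nabla(g-c)|(z)=|\nabla(f-c)|(z)$.*

*These properties persist when $O'$ is shrunk.*

*Proof.* We may assume that $c=0$, $x=0$, and $f(0)=0$. Choose $L'\in(\|p\|,L)$ and $r>0$ such that $B_r(0)\subset O$ and $f\ge-L'\|\cdot\|$ on $B_r(0)$. The function
$$g(z)=\min_{u\in B_r(0)}\bigl(f(u)+L\|z-u\|\bigr)$$
is $L$-Lipschitz. Comparison with $u=0$ shows that every minimizer satisfies $\|u\|\le K\|z\|$, where $K=2L/(L-L')$. Put $O'=\{z\mid\|z\|<r/K\}$.

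Then $g\le f$ on $O'$ and $g(0)=0$. If $u$ is a minimizer for $z$, then
$$g(z)\ge\langle p,u\rangle-o(\|u\|)+L\|z-u\|\ge\langle p,z\rangle-o(\|z\|).$$
This proves (i). For $z\in O'$, the minimizer $u$ is interior to $B_r(0)$, so $g(z+h)-g(z)\le f(u+h)-f(u)$ for small $h$. Hence $\partial g(z)\subset\partial f(u)$, which proves (ii).

If some minimizer $u$ differs from $z$, then $g$ decreases at rate $L$ from $z$ towards $u$. Under the assumption of (iii), $z$ is therefore the only minimizer. This gives $g(z)=f(z)$, $\partial g(z)\subset\partial f(z)$, and $|\nabla f|(z)\le|\nabla g|(z)$.

By compactness and lower semicontinuity, minimizers $u_y$ for $y$ tend to $z$ as $y\to z$. If $|\nabla f|(z)<s<L$, then for $y$ near $z$,
$$g(y)\ge f(z)-s\|u_y-z\|+L\|y-u_y\|\ge g(z)-s\|y-z\|.$$
Thus $|\nabla g|(z)\le|\nabla f|(z)$. ■

Under the assumptions of Theorem 2, apply Lemma 1 at $(\bar x,\bar p)$ with $c=0$ and $L=\|\bar p\|+\delta$. We obtain an $L$-Lipschitz function $g$ on an open ball $O_0$ centred at $\bar x$. Take its radius smaller than $\min(\delta,\delta/L)$. We keep $g$, $L$ and $O_0$ fixed in the proofs of Theorem 2 below.

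By Lemma 1(iii) and (1), any point $z\in O_0$ with
$$|\nabla g|(z)=|\partial g|(z)<L\tag{2}$$
satisfies the first conclusion of Theorem 2.

### 3.2. The line

*Proof of Theorem 2 for $X=\mathbb R$.* If $0\in\partial g(z)$ for some $z\in O_0$, then $0\in\partial f(z)$, and all three constants vanish at $z$.

Otherwise $g$ has no local minimizer and $\bar p\ne0$; say $\bar p>0$. Choose $y>\bar x$ in $O_0$ with $g(y)>g(\bar x)$. Then $g$ is increasing to the left of $\bar x$. Indeed, if $y_1<y_2\le\bar x$ and $g(y_1)\ge g(y_2)$, the minimum of $g$ on $[y_1,y]$ is attained at an interior point.

Since $g(\bar x)-g(\bar x-t)\le\bar pt+o(t)$ as $t\downarrow0$, the set
$$A=\{z\in O_0\mid z<\bar x,\ g'(z)\text{ exists},\ 0\le g'(z)<L\}$$
has positive measure. For $z\in A$, Lemma 1(iii) gives $f(z)=g(z)$ and $g'(z)\in\partial f(z)$. If $z\in A$ is a density point of $A$, then $|\theta f|(z)\ge g'(z)\ge|\partial f|(z)$, and (1) completes the proof. ■

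### 3.3. The plane

For a Lipschitz function $g$ on an open subset of a finite dimensional space, put
$$dg(z;h)=\liminf_{t\downarrow0}\frac{g(z+th)-g(z)}t.$$
This function is Lipschitz and positively homogeneous in $h$, and
$$\partial g(z)=\{q\mid q\le dg(z;\cdot)\},\qquad |\nabla g|(z)=\max_{\|h\|\le1}\bigl(-dg(z;h)\bigr).$$
If $dg(z;\cdot)$ is convex, it is the support function of $\partial g(z)$. The minimax theorem then gives $|\nabla g|(z)=|\partial g|(z)$.

**Lemma 2.** *Let $\dim X=2$, $g$ be Lipschitz on an open set containing a compact set $Z$, and $\|e\|=1$. Suppose that*

(i) *the vectors $(z-z')/\|z-z'\|$, with distinct $z,z'\in Z$, stay away from $\pm e$;*

(ii) *$g(Z)$ has positive Lebesgue measure;*

(iii) *$dg(z;e)+dg(z;-e)\ge0$ for all $z\in Z$.*

*Then $dg(z;\cdot)$ is convex for some $z\in Z$.*

*Proof.* Extend $g$ to a Lipschitz function on $X$. Let $\lambda\in X^*$ have kernel $\mathbb Re$. By (i), $\lambda|_Z$ has a Lipschitz inverse $\zeta:A\to Z$, where $A=\lambda(Z)$. By (ii), $A$ has positive measure. Extend $\zeta$ to a Lipschitz curve on $\mathbb R$.

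Fix a countable dense set $H\subset X$. For $h\in H$, $\alpha\in\mathbb Q$, and $m\in\mathbb N$, consider the closed set
$$A_{h,\alpha,m}=\{s\in A\mid g(\zeta(s)+th)\ge g(\zeta(s))+\alpha t\ \text{ for all }t\in(0,1/m)\}.$$
Almost every $s\in A$ is a point of differentiability of $\zeta$ and $g\circ\zeta$, and is a density point of each of these sets that contains it. Fix such an $s$, and put $z=\zeta(s)$, $v=\zeta'(s)$, and $\sigma=(g\circ\zeta)'(s)$. Then $\langle\lambda,v\rangle=1$, so $e,v$ form a basis of $X$.

Let $h\in H$, let $\alpha<dg(z;h)$ be rational, and let $\tau\in\mathbb R$. For some $m$ we have $s\in A_{h,\alpha,m}$. This set then contains points $s_t=s+\tau t+o(t)$, and
$$g(z+t(h+\tau v))=g(\zeta(s_t)+th)+o(t)\ge g(z)+(\sigma\tau+\alpha)t+o(t).$$
Hence $dg(z;h+\tau v)\ge dg(z;h)+\sigma\tau$. By continuity, this holds for all $h\in X$. Applying it to $h+\tau v$ and $-\tau$ gives equality. In particular,
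$$dg(z;te+\tau v)=dg(z;te)+\sigma\tau\qquad(t,\tau\in\mathbb R),$$
and the right-hand side is convex by (iii). ■

*Proof of Theorem 2 for $\dim X=2$.* Suppose that no point of $O_0$ satisfies (2).

A *frame* is a quadruple $(O,\varphi,p,\varepsilon)$, consisting of an open ball $O\subset O_0$, a function $\varphi:O\to\mathbb R$, a functional $p\in X^*$, and a number $\varepsilon>0$, such that

(a) $\varphi\le g$, and $\varphi-p$ is $\varepsilon$-Lipschitz;

(b) $\varphi(z)=g(z)$ whenever some $q\in\partial\varphi(z)$ satisfies $\|q-p\|<\varepsilon$.

By (a), $\partial\varphi(O)\subset B_\varepsilon(p)$. Associate with the frame the compact set
$$\Sigma=\{q\in\operatorname{cl}\partial\varphi(O)\mid\|q-p\|=\varepsilon\}.$$
A point $z\in O$ is *admissible* if $[0,q]\cap\Sigma=\emptyset$ for some $q\in\partial\varphi(z)$. By (b), $\varphi=g$ at admissible points. The frame is *centred* if $p$ is a subgradient of $\varphi$ at the centre of $O$ and $[0,p]\cap\Sigma=\emptyset$.

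The quadruple $(O_0,g,0,L)$ is a frame, and $\bar x$ is admissible for it.

*Step 1. Let $z$ be admissible for a frame $(O,\varphi,p,\varepsilon)$, and let $U\subset O$ be an open neighbourhood of $z$. There is a centred frame $(O',\varphi',p',\varepsilon')$, with $\varepsilon'$ and $\operatorname{diam}O'$ arbitrarily small, such that*
$$\operatorname{cl}O'\subset U,\qquad \varphi'\le\varphi\ \text{ on }O',\qquad B_{\varepsilon'}(p')\subset\operatorname{int}B_\varepsilon(p).\tag{3}$$

Take $q\in\partial\varphi(z)$ with $[0,q]\cap\Sigma=\emptyset$. Put $P=\operatorname{cl}\partial\varphi(U)$, and let $\bar q$ be the point of $P\cap[0,q]$ nearest to $0$. Since $\bar q\notin\Sigma$, we have $\|\bar q-p\|+2\varepsilon'<\varepsilon$ for small $\varepsilon'>0$.

We have $[0,\bar q]\cap P=\{\bar q\}$. By compactness, every $p'$ sufficiently close to $\bar q$ satisfies
$$\|p'-\bar q\|<\varepsilon'/2,\qquad[0,p']\cap P\subset\operatorname{int}B_{\varepsilon'/2}(\bar q).\tag{4}$$
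Choose such a $p'\in\partial\varphi(x')$ with $x'\in U$. Apply Lemma 1 to $\varphi|_U$ at $(x',p')$, with $c=p'$ and Lipschitz constant $\varepsilon'$. This gives $\varphi'$ and, after shrinking, $O'$ satisfying (a) and (3).

Property (b) follows from Lemma 1(iii) and property (b) of the old frame. By Lemma 1(ii), the new set $\Sigma'$ lies in $P$. Hence $[0,p']\cap\Sigma'=\emptyset$ by (4).

*Step 2. Let $(O,\varphi,p,\varepsilon)$ be a centred frame with $2\varepsilon<\|p\|<L$. There are an admissible point $z$ and a point $y\in O$ such that*
$$g(z)-g(y)>(\|p\|-2\varepsilon)\|z-y\|.\tag{5}$$

Suppose not. Let $x$ be the centre of $O$, let $D\subset O$ be a closed ball about $x$, and let $Z$ be the closure of the set of admissible points in $D$. Then $\varphi=g$ on $Z$, and
$$g(z)-g(y)\le(\|p\|-2\varepsilon)\|z-y\|\qquad(z\in Z,\ y\in O).\tag{6}$$

We check the assumptions of Lemma 2 with $e\in J(p)$. For $z,z'\in Z$, (a) and (6) give
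$$|\langle p,z-z'\rangle|\le(\|p\|-\varepsilon)\|z-z'\|.$$
This implies (i). For $z\in Z$, they also give $dg(z;e)\ge\|p\|-\varepsilon$ and $dg(z;-e)\ge-\|p\|+2\varepsilon$. This implies (iii).

Assume that the compact set $N=g(Z)=\varphi(Z)$ has measure zero. The $C^1$ functions
$$\chi_j(t)=t+2\int_{-\infty}^t[1-j\,d(s,N)]_+\,ds$$
converge uniformly to the identity. They satisfy $\chi_j'\ge1$ everywhere and $\chi_j'=3$ on $N$.

Since $p\in\partial\varphi(x)$, there is a $C^1$ function $\omega$ with $\omega'(x)=p$ such that $\varphi-\omega$ has a strict local minimum at $x$ [16, Proposition 8.5]. As in the usual stability argument for viscosity solutions [2], $\chi_j\circ\varphi-\omega$ has local minimizers $z_j\to x$. Therefore
$$\omega'(z_j)=t_jq_j\to p,\qquad\text{where }\ t_j=\chi_j'(\varphi(z_j))\ge1,\quad q_j\in\partial\varphi(z_j).$$
For large $j$, the segment $[0,q_j]\subset[0,t_jq_j]$ misses $\Sigma$. Thus $z_j\in Z$, and so $t_j=3$. But then $\|t_jq_j\|\ge3(\|p\|-\varepsilon)>3\|p\|/2$, a contradiction. Hence (ii) holds.

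Lemma 2 gives a point $z\in Z$ with $|\nabla g|(z)=|\partial g|(z)$. By (6), it satisfies (2), contrary to our assumption. This proves Step 2.

*Step 3.* Starting from $(O_0,g,0,L)$, use Step 1 repeatedly to construct centred frames $(O_k,\varphi_k,p_k,\varepsilon_k)$, $k\ge1$, with $\varepsilon_k\to0$ and $\operatorname{diam}O_k\to0$. Denote the centre of $O_k$ by $x_k$. By (3), $\|p_k\|+\varepsilon_k<L$.

The data for passing from $k$ to $k+1$ are chosen as follows. If $\|p_k\|\le2\varepsilon_k$, take $z=x_k$ and $U=O_k$. Otherwise take $z$ and $y=y_k$ from Step 2, and choose $U$ so small that (5) holds with $z$ replaced by any point of $U$.

By (3), the points $x_k$ converge to some $\hat x\in\bigcap_kO_k$. Also $p_k\to\hat p$, where $\|\hat p-p_k\|\le\varepsilon_k$ and $\|\hat p\|<L$.

For $j\ge k$, we have $g(x_j)=\varphi_j(x_j)\le\varphi_k(x_j)\le g(x_j)$. Hence $\varphi_k(\hat x)=g(\hat x)$, and (a) yields
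$$g(y)\ge g(\hat x)+\langle\hat p,y-\hat x\rangle-2\varepsilon_k\|y-\hat x\|\qquad(y\in O_k).$$
Thus $\hat p\in\partial g(\hat x)$.

If $\hat p\ne0$, then for all large $k$,
$$g(\hat x)-g(y_k)>(\|p_k\|-2\varepsilon_k)\|\hat x-y_k\|.$$
Since $y_k\to\hat x$, we obtain $|\nabla g|(\hat x)\ge\|\hat p\|$. This inequality is trivial if $\hat p=0$. In either case $\hat x$ satisfies (2), which is the required contradiction. ■

## 4. FUNCTIONS WITH A GAP AT EVERY POINT OF SUBDIFFERENTIABILITY

It suffices to prove Theorem 3 when $n=\dim X$ is 2 or 3. Indeed, a space $X$ of larger dimension has a quotient map $\pi$ onto a three dimensional normed space. This map is open, $\pi^*$ is an isometry, and
$$|\theta(f\circ\pi)|_\rho(x)\le|\theta f|_\rho(\pi x),\qquad\partial(f\circ\pi)(x)=\pi^*\partial f(\pi x).$$
So $f\circ\pi$ inherits all the required properties from $f$.

In this section $n\in\{2,3\}$, and the norm is arbitrary. The function will be obtained by repeatedly cutting small valleys into a smooth graph. The shape of each valley creates a gap along its bottom. Away from the bottom, the derivative changes by a definite amount, and the construction is repeated.

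### 4.1. Choice of directions

A *guide* is a triple $\gamma=(a,b,\varepsilon)\in X\times X^*\times(0,1/40]$ with $\|a\|=\|b\|=\langle b,a\rangle=1$. For $q\in X^*$, put
$$\psi_\gamma(q)=\|q+\varepsilon^2b\|+\varepsilon\langle q,a\rangle,$$
and define
$$W_\gamma=\{q\mid\psi_\gamma(q)>1+2\varepsilon\},\qquad C_\gamma=\{q\mid\|q\|\ge1,\ |\langle q,a\rangle|\le\|q\|/4\}.$$
The function $\psi_\gamma$ is convex and 2-Lipschitz. All elements of $W_\gamma$ have norm greater than 1. Conversely, if $\|p\|>1$, there is a guide with $\langle p,a\rangle=0$ and $p\in W_\gamma$: choose a unit vector $a\in\ker p$, a norming functional $b$, and a small $\varepsilon$.

**Lemma 3.** *Let $\gamma=(a,b,\varepsilon)$ be a guide and $p\in C_\gamma$. There are $v\in X\setminus\{0\}$ and $\xi\in X^*$ with $\|\xi\|=1$ and $\langle\xi,v\rangle=0$ such that*

(i) *$\psi_\gamma(p+\zeta)\ge\psi_\gamma(p)$ whenever $\langle\zeta,v\rangle=0$;*

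(ii) *$\langle\xi,h\rangle\ge\varepsilon/5$ whenever $\|q-p\|\le\varepsilon^4$ and $h\in-J(q)$.*

*Proof.* Take $j\in J(p+\varepsilon^2b)$ and put $v=j+\varepsilon a$. Then $v$ is a subgradient of $\psi_\gamma$ at $p$, which gives (i).

Let $\|q-p\|\le\varepsilon^4$ and $j'\in J(q)$. Both $\langle p,j\rangle$ and $\langle p,j'\rangle$ belong to $[\|p\|-2\varepsilon^2,\|p\|]$. Since $p\in C_\gamma$ and $2\varepsilon^2\le\varepsilon/20$, we have
$$|\langle p,v-j'\rangle|\le0.3\,\varepsilon\|p\|,\qquad\langle p,v\rangle\ge(1-0.3\,\varepsilon)\|p\|.$$
Monotonicity of $J$ gives
$$0\le\langle p+\varepsilon^2b-q,\,j-j'\rangle\le\varepsilon^2\langle b,j-j'\rangle+2\varepsilon^4.$$
Therefore $\langle b,v-j'\rangle\ge\varepsilon-2\varepsilon^2\ge0.95\,\varepsilon$.

Put $\mu=\langle b,v\rangle/\langle p,v\rangle$ and $\xi_0=b-\mu p$. Then $|\mu|\,\|p\|\le3/2$, $\|\xi_0\|\le5/2$, and $\langle\xi_0,v\rangle=0$. Moreover,
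$$\langle\xi_0,-j'\rangle=\langle\xi_0,v-j'\rangle\ge0.95\,\varepsilon-0.45\,\varepsilon=\varepsilon/2.$$
Take $\xi=\xi_0/\|\xi_0\|$. ■

### 4.2. Valleys

Define $w_0:\mathbb R\to\mathbb R$ by $w_0(0)=0$ and
$$w_0(y)=|y|\bigl(3+\sin\ln\ln(3+1/|y|)\bigr)\qquad(y\ne0).$$
Let $S=\{\rho>0\mid w_0(\rho)=4\rho\}$ if $n=2$, and $S=(0,\infty)$ if $n=3$. In both cases $S$ accumulates at $0$. Put
$$\Lambda f(x)=\limsup_{\rho\downarrow0,\ \rho\in S}\frac{|\theta f|_\rho(x)}\rho.$$
Then $|\theta f|\le\Lambda f$, and $\Lambda f=|\nabla f|$ if $n=3$. Our aim is to obtain $\Lambda f<|\partial f|$ at all points of subdifferentiability.

**Lemma 4.** *Let $\gamma$, $p$ and $v$ be as in Lemma 3. There is a continuous function $u:X\to[0,\infty)$, with $u(0)=0$, invariant under translations along $v$ and of class $C^1$ outside $\mathbb Rv$, such that*

(i) *$\|u'(h)\|\ge\varepsilon^5/240$ for all $h\notin\mathbb Rv$;*

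(ii) *if $\|\tilde p-p\|\le\varepsilon^4/2$, then $m=\tilde p+u$ satisfies $\Lambda m(0)<|\partial m|(0)$.*

*Proof.* Let $|\cdot|$ be the Euclidean norm on $\mathbb R^{n-1}$, and take $\xi$ from Lemma 3. If $n=2$, put $T=\xi$. If $n=3$, put $T=(\xi,\xi')$, where $\xi'$ is a unit functional annihilating $v$ with $d(\xi',\mathbb R\xi)=1$. In both cases $T:X\to\mathbb R^{n-1}$ is surjective, has kernel $\mathbb Rv$, and satisfies
$$|y|/3\le\|T^*y\|\le2|y|.\tag{7}$$

Put $\beta=\varepsilon/20$. We choose a continuous function $w\ge0$ on $\mathbb R^{n-1}$, with $w(0)=0$, having the following properties:

(a) $w$ is $C^1$ outside $0$, and $|w'|\ge1$ there;

(b) $|y^*|\le1/\beta$ for all $y^*\in\partial w(0)$;

(c) as $\rho\downarrow0$ in $S$, the functions $w(\rho\,\cdot)/\rho$ converge locally uniformly to a function $\tilde w$;

(d) $\tilde w(y)>\langle y^*,y\rangle$ whenever $y^*\in\partial w(0)$ and $y_1\ge2\beta|y|>0$.

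For $n=2$, take $w=w_0$. Differentiation gives $1\le|w'|\le5$ outside $0$, and $\partial w(0)=[-2,2]$. For each $y\ne0$,
$$\ln\ln\bigl(3+1/(\rho|y|)\bigr)-\ln\ln(3+1/\rho)\to0\quad\text{as }\rho\downarrow0.$$
Hence (c) holds with $\tilde w(y)=4|y|$, and (d) follows.

For $n=3$, take the positively homogeneous function
$$w(y)=\tilde w(y)=|y|+\beta^{-3}\frac{[y_1-\beta|y|]_+^2}{|y|}\qquad(y\neq 0).$$
Euler's identity gives (a). On the arc $\{|y|=1,\ y_1\le\beta\}$ we have $w=1$. Every direction in $\mathbb R^2$ is within the angle $\arccos\beta$ of this arc, which gives (b). If $y_1\ge2\beta|y|$, then $w(y)\ge(1+1/\beta)|y|$, which gives (d).

Now put $\kappa=\varepsilon^5/80$ and $u=\kappa\,w\circ T$. Assertion (i) follows from (a) and (7).

The set $\partial m(0)=\tilde p+\kappa T^*\partial w(0)$ is nonempty and compact. Let $q=\tilde p+\kappa T^*y^*$ be an element of least norm. By (b) and (7), $\|q-p\|\le\varepsilon^4$; in particular, $q\ne0$. By (c),
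$$\Lambda m(0)=\max_{\|h\|\le1}\Bigl(-\langle q,h\rangle-\kappa\bigl[\tilde w(Th)-\langle y^*,Th\rangle\bigr]\Bigr).$$
The expression in square brackets is nonnegative because $y^*\in\partial w(0)$. The first term is less than $\|q\|$ unless $h\in-J(q)$. For such $h$, Lemma 3(ii) and (7) give
$$(Th)_1\ge\varepsilon/5=4\beta\ge2\beta|Th|,$$
so the expression in square brackets is positive by (d). The maximum is therefore less than $\|q\|$. ■

### 4.3. Construction of the function

We build a countable tree. Each node $\nu$ carries a closed set $E_\nu$, an open set $\Omega_\nu\subset E_\nu$, a guide $\gamma_\nu$, and a continuous function $g_\nu:E_\nu\to\mathbb R$. This function is $C^1$ on $\Omega_\nu$, and
$$g_\nu'(\Omega_\nu)\subset W_{\gamma_\nu}.\tag{8}$$
The root has level 1. For it, take $E_\nu=\Omega_\nu=X$, a linear functional $g_\nu$ of norm 2, and a guide satisfying (8).

For a node $\nu$ of level $k$ and $x\in\Omega_\nu$, put
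$$r_\nu(x)=\sup\{r\in(0,1/k]\mid B_r(x)\subset\Omega_\nu,\ \operatorname{diam}g_\nu'(B_r(x))\le1/k\}.$$
This function is positive and 1-Lipschitz. Put $\delta_\nu=1$ for the root. If $\nu$ has parent $\nu^-$, put
$$\delta_\nu=\min(\delta_{\nu^-}/2,\ r_\nu^2)\quad\text{on }\Omega_\nu.$$

We now describe the children of a node $\nu$ of level $k$. Let $z\in\Omega_\nu$ and $p=g_\nu'(z)$. Select a guide $\gamma=(a,b,\varepsilon)$ by the following rule.

**(G)** If $p\in C_{\gamma_\nu}$, keep $\gamma=\gamma_\nu$. Otherwise choose $\gamma$ with $\langle p,a\rangle=0$ and $p\in W_\gamma$.

In both cases $p\in C_\gamma\cap W_\gamma$. Take $v$ and $u$ from Lemmas 3 and 4. Let $Q$ be a fixed quadratic form on $X$ with $Q\ge\|\cdot\|^2$, and write
$$\tilde p(x)=g_\nu'(x)+Q'(x-z).$$
Choose $r\in(0,r_\nu(z)/2]$ so small that, for all $x\in B_r(z)$,
$$r^2\le\delta_\nu(x),\qquad\|\tilde p(x)-p\|<\min\Bigl\{\frac1k,\ \frac{\varepsilon^4}2,\ \frac{\psi_\gamma(p)-1-2\varepsilon}2\Bigr\}.\tag{9}$$
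By Lemma 3(i) and the Lipschitz continuity of $\psi_\gamma$,
$$\tilde p(x)+\zeta\in W_\gamma\quad\text{whenever }x\in B_r(z),\ \langle\zeta,v\rangle=0.\tag{10}$$

The candidate child $\mu$ with centre $z$ is given by
$$E_\mu=B_r(z),\qquad\Omega_\mu=\operatorname{int}E_\mu\setminus(z+\mathbb Rv),\qquad\gamma_\mu=\gamma,$$
$$g_\mu(x)=g_\nu(x)+u(x-z)+Q(x-z)-r^2/2.$$
We call $z+\mathbb Rv$ its *axis*. Derivatives of $u$ annihilate $v$, so (10) gives (8) for $\mu$. Moreover,
$$g_\mu(z)<g_\nu(z),\qquad g_\mu>g_\nu\ \text{ on }\operatorname{bd}E_\mu,\qquad g_\mu\ge g_\nu-\delta_\nu/2\ \text{ on }E_\mu.\tag{11}$$

Write $\Omega_\nu$ as the union of a locally finite family of compact sets. Cover each of them by finitely many of the open sets $\{g_\mu<g_\nu\}$ with centres in it. The selected candidates are the children of $\nu$. Their balls form a locally finite family in $\Omega_\nu$, because $r\le\frac12\min\{1,d(z,X\setminus\Omega_\nu)\}$.

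Extend every $g_\mu$ by $+\infty$ outside $E_\mu$. On $E_\nu$, define
$$F_\nu=\inf\{g_\mu\mid\mu=\nu\text{ or }\mu\text{ is a descendant of }\nu\}.$$
Let $f$ be this function for the root. Summing the last inequality in (11) along branches gives
$$g_\nu-\delta_\nu\le F_\nu\le g_\nu\ \text{ on }\Omega_\nu,\qquad F_\nu=g_\nu\ \text{ on }E_\nu\setminus\Omega_\nu.\tag{12}$$
Also $f\le F_\nu$ on $E_\nu$, and
$$F_\nu(x)=\min\{F_\mu(x)\mid\mu\text{ is a child of }\nu,\ x\in E_\mu\}<g_\nu(x)\qquad(x\in\Omega_\nu).\tag{13}$$

**Lemma 5.** *Each $F_\nu$ is continuous on $E_\nu$.*

*Proof.* Let $F_\nu^m$ be the infimum restricted to at most $m$ generations below $\nu$. It satisfies (12), and $0\le F_\nu^m-F_\nu\le2^{-m}$. It is enough to prove that $F_\nu^m$ is continuous. We use induction on $m$, simultaneously for all nodes. The case $m=0$ is clear.

For a child $\mu$ of $\nu$, we have $F_\mu^m=g_\mu>g_\nu$ on $\operatorname{bd}E_\mu$. Thus $\min(g_\nu,F_\mu^m)$, extended by $g_\nu$ outside $E_\mu$, is continuous. On $\Omega_\nu$, the function $F_\nu^{m+1}$ is locally a minimum of finitely many such functions. At points of $E_\nu\setminus\Omega_\nu$, continuity follows from (12) and the bound $\delta_\nu\le d(\cdot,X\setminus\Omega_\nu)^2$. ■

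### 4.4. Points of subdifferentiability

*Proof of Theorem 3.* The function $f$ is continuous and $\dim X<\infty$, so $f$ is subdifferentiable on a dense set.

Fix $x$ and $x^*\in\partial f(x)$. Call a node $\nu$ *active* if $x\in\operatorname{int}E_\nu$ and $F_\nu(x)=f(x)$. The active nodes form a finitely branching tree containing the root.

If $\nu$ is active and $x\in\Omega_\nu$, then (11), (13) and Lemma 5 show that $\nu$ has active children and that, near $x$,
$$F_\nu=\min\{F_\mu\mid\mu\text{ is an active child of }\nu\}.\tag{14}$$
If $\nu$ is active and $x\notin\Omega_\nu$, then $x$ lies on its axis, and $\nu$ is a leaf of the active tree.

*Step 1. The active tree is finite.*

Otherwise, by König's lemma, it contains an infinite branch $\nu_1,\nu_2,\dots$, where $\nu_k$ has level $k$. Then $x\in\Omega_{\nu_k}$ for all $k$. Put $q_k=g_{\nu_k}'(x)$ and $t_k=r_{\nu_k}(x)/2$. For $\|h\|=t_k$, (12) gives
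$$f(x+h)-f(x)\le g_{\nu_k}(x+h)-g_{\nu_k}(x)+4t_k^2\le\langle q_k,h\rangle+3t_k/k.$$
Since $t_k\to0$, comparison with the subgradient inequality yields $q_k\to x^*$.

Let $p_k$ be the functional $p$ used to construct $\nu_{k+1}$. By the definition of $r_{\nu_k}$, we have $\|p_k-q_k\|\le1/k$. Hence $p_k\to x^*$ as well.

For all large $k$ and all $j\ge k$, we have $\|p_j-p_k\|\le1/4$. If rule (G) selects a new guide $(a,b,\varepsilon)$ at such a step $k$, then
$$|\langle p_j,a\rangle|=|\langle p_j-p_k,a\rangle|\le1/4\le\|p_j\|/4\qquad(j\ge k),$$
and this guide is never changed again. The guide is therefore eventually constant along the branch. Let $\varepsilon$ be its last component. Lemma 4(i) and (9) give
$$\|q_{k+1}-p_k\|\ge\varepsilon^5/240-1/k$$
for all large $k$. This is impossible, since both sequences converge to $x^*$.

*Step 2. There is a gap at $x$.*

By Step 1 and (14), $f$ coincides near $x$ with the minimum of the functions $F_\nu$ over the finite nonempty set $\mathcal L$ of active leaves. These functions have the same value at $x$. Consequently,
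$$\Lambda f(x)=\max_{\nu\in\mathcal L}\Lambda F_\nu(x),\qquad\partial f(x)\subset\bigcap_{\nu\in\mathcal L}\partial F_\nu(x).\tag{15}$$

Let $\nu\in\mathcal L$, and let $\tilde p$, $v$ and $u$ be the objects used to construct it. The point $x$ lies on the axis of $\nu$. By (12), $|F_\nu(x+h)-g_\nu(x+h)|\le\|h\|^2$ for small $h$, and so
$$F_\nu(x+h)-F_\nu(x)=\langle\tilde p(x),h\rangle+u(h)+o(\|h\|).$$
The remainder affects neither $\Lambda$ nor the subdifferential. Lemma 4(ii), (9) and (15) give
$$\Lambda F_\nu(x)<|\partial F_\nu|(x)\le|\partial f|(x).$$
Taking the maximum over $\mathcal L$, we obtain $\Lambda f(x)<|\partial f|(x)$. This proves (i) and (ii).

Finally, subgradients of $u$ annihilate $v$. By (10), $\partial F_\nu(x)\subset W_{\gamma_\nu}$, and hence $|\partial f|(x)\ge1$. ■

## 5. STRICT SLOPES AND REGULARITY

### 5.1. Strict slopes

Let $\dim X<\infty$, and let $f$ be lower semicontinuous and finite at $\bar x$. Write $x\xrightarrow{f}\bar x$ if $x\to\bar x$ and $f(x)\to f(\bar x)$, with $x=\bar x$ allowed. By [11, Theorem 2], the strict slope satisfies
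$$\overline{|\nabla f|}(\bar x)=\liminf_{x\xrightarrow{f}\bar x}|\theta f|(x)=\liminf_{x\xrightarrow{f}\bar x}|\nabla f|(x)=\liminf_{x\xrightarrow{f}\bar x}|\partial f|(x).\tag{16}$$
Its positivity is the property of *uniform inf-regularity*. In finite dimensions, the functions in Theorem 3 are thus uniformly inf-regular at every point. By (16), their gaps are not bounded away from zero.

Theorem 2 and (16) show that, in low dimensions, the strict slope can be computed from the points without a gap.

**Corollary 1.** *Let $\dim X\le2$, and let $f$ be lower semicontinuous and finite at $\bar x$. Then*
$$\overline{|\nabla f|}(\bar x)=\liminf_{\substack{x\xrightarrow{f}\bar x\\ x\text{ satisfies (NG2)}}}|\nabla f|(x).$$

In higher finite dimensions this formula fails even for Lipschitz functions, although they satisfy (NG2) almost everywhere.

**Corollary 2.** *Let $3\le\dim X<\infty$ and $M>1$. There is an $M$-Lipschitz function $g$ on an open ball with centre $\bar x$ such that $\overline{|\nabla g|}(\bar x)\le1$, while $|\nabla g|(x)=M$ at every point satisfying* (NG2).

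*Proof.* Take $f$ from Theorem 3 and $\bar p\in\partial f(\bar x)$. After multiplying $f$ by a positive constant, we may assume that $\|\bar p\|=1$. Apply Lemma 1 with $c=0$ and $L=M$. Then $\overline{|\nabla g|}(\bar x)\le1$ by (16). By Lemma 1(iii), a point with $|\nabla g|=|\partial g|<M$ would satisfy (NG2) for $f$, and there are no such points. ■

### 5.2. Multifunctions

For a multifunction $F$ and a point $(x,y)$ of its graph, the basic primal and dual constants of [11] are
$$\theta[F](x,y)=\liminf_{\rho\downarrow0}\rho^{-1}\sup\{r\ge0\mid B_r(y)\subset F(B_\rho(x))\},$$
$$\eta[F](x,y)=\inf\{\|x^*\|\mid(x^*,y^*)\in N((x,y)\,|\operatorname{gph}F),\ \|y^*\|=1\},$$
where $N$ is the Fréchet normal cone. The dual estimate $\theta[F]\le\eta[F]$ always holds [11, Theorem 6]. It need not be attained at any point where it gives a finite bound.

**Corollary 3.** *Let $2\le\dim X<\infty$. There is a multifunction $F:X\rightrightarrows\mathbb R$ with closed graph, metrically regular at every point of its graph, such that $\theta[F]<\eta[F]$ wherever $\eta[F]<\infty$.*

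*Proof.* Put $F(x)=[f(x),\infty)$, with $f$ from Theorem 3. At interior points of the graph, $F$ is metrically regular and $\eta[F]=\infty$. At a point $(x,f(x))$, [11, Proposition 9] identifies $\theta[F]$, $\eta[F]$ and the constant of metric regularity with $|\theta f|(x)$, $|\partial f|(x)$ and $\overline{|\nabla f|}(x)$, respectively. The conclusion follows from Theorem 3 and (16). ■
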